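# The Onset of Exponential Convergence of Classification Errors for Stochastic Gradient Descent: Three Types of Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a strong low-noise condition, the classification error of $\lambda$-regularized stochastic gradient descent in a reproducing kernel Hilbert space eventually decays exponentially, for many convex losses. We ask when this phase starts, and whether the answer depends on the loss. We show that smooth margin losses fall into three types. For the first, which contains the logistic loss, the worst-case starting time is of order $\lambda^{-3/2}$. For the second, which is defined by a Wronskian identity and contains the exponential loss, it is of order $\lambda^{-5/4}\log^{1/4}(1/\lambda)$ without averaging and $\lambda^{-5/4}\log^{3/4}(1/\lambda)$ with averaging. For the third, the locally quadratic losses, it is at most of order $\lambda^{-1}\log(1/\lambda)$. The previous bounds for general losses were $\lambda^{-3}$ without averaging and $\lambda^{-2}$ with it. As a consequence, on data from a logistic model, the exponential loss has optimally tuned worst-case error of order $T^{-4/5}$ and is polynomially faster than every other loss with the logit link, including the logistic loss.

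## 1 Introduction

Binary classifiers are usually trained by minimizing a convex surrogate of the classification error. Many surrogates are consistent (Zhang, 2004; Bartlett et al., 2006), and different ones can even share a population minimizer. For example, the logistic and exponential losses both estimate the log-odds, up to scale (Friedman et al., 2000).

When the label probabilities stay away from $1/2$, the excess classification error can be exponentially small in the sample size (Koltchinskii and Beznosova, 2005; Audibert and Tsybakov, 2007). Pillaud-Vivien et al. (2018) proved this for kernel stochastic gradient descent (SGD) with the squared loss. Nitanda and Suzuki (2019) treated general smooth losses. For small regularization $\lambda$, they bound the error after $T$ steps by $2\exp(-c\lambda^2T)$, once $T\gtrsim\lambda^{-3}$ for the last iterate and once $T\gtrsim\lambda^{-2}$ for the averaged iterate. The random-feature analysis of Yashima et al. (2021) also has threshold $\lambda^{-2}$.

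These bounds suggest that all smooth losses behave alike and that averaging shortens the wait for the exponential phase. We determine the true worst-case waiting time and find that neither suggestion holds.

**Our contribution.** For a loss $\phi(yg(x))$, put $\psi=-\phi'$ and consider the Wronskian of $\psi(v)$ and $\psi(-v)$,
$$W(v)=\psi(v)\phi''(-v)+\psi(-v)\phi''(v).$$
We prove the following classification. Entries without $O(\cdot)$ are matching upper and lower bounds.

| Type | Example | Onset, last iterate | Onset, averaged | Tuned worst-case error |
|---|---|---|---|---|
| I: $W$ not constant | logistic | $\lambda^{-3/2}$ | $\lambda^{-3/2}$ | $T^{-2/3}$ |
| II: $W$ constant, $\phi$ not quadratic | exponential | $\lambda^{-5/4}\log^{1/4}\frac1\lambda$ | $\lambda^{-5/4}\log^{3/4}\frac1\lambda$ | $T^{-4/5}$ |
| III: $\phi$ quadratic | squared | $O(\lambda^{-1}\log\frac1\lambda)$ | $O(\lambda^{-1}\log\frac1\lambda)$ | $O(T^{-1}\log T)$ |

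The upper bounds hold for every bounded kernel, with no eigenvalue condition. The lower bounds hold for affine classifiers in the plane. For types I and II the transition is abrupt: when $T$ grows by a constant factor, the worst-case error falls from at least $c\lambda$ to at most $2\exp(-c\lambda^{-1/4})$.

**Technical difficulties.** The earlier proofs for SGD show that the iterate is close to the regularized minimizer in Hilbert norm. In the worst case, those estimates say nothing before time $\lambda^{-2}$. We instead split the iterate into a fluctuation that is small at each fixed input and a remainder that is small in norm. For type II the fluctuation must include a cubic correction, whose cancellations we control without reference to the dimension. For the lower bound we must show that no non-quadratic loss enjoys a further cancellation. This reduces to an identity between entire functions that has no solution.

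## 2 Problem Setting

Let $\rho$ be a distribution on $\mathcal X\times\{-1,1\}$ with marginal $\rho_{\mathcal X}$. Let $\mathcal R(g)=\mathbb P(\operatorname{sgn}g(X)\ne Y)$, and let $\mathcal R^*$ be its minimum over measurable functions. Let $\mathcal H$ be the separable reproducing kernel Hilbert space (RKHS) of a measurable kernel $k$, with norm $\|\cdot\|$ and $k_x=k(x,\cdot)$.

The loss is $l(\zeta,y)=\phi(y\zeta)$, and $\partial l$ is its derivative in $\zeta$. We set
$$g_\lambda=\arg\min_{g\in\mathcal H}\Big\{\mathbb E\,l(g(X),Y)+\frac\lambda2\|g\|^2\Big\}.$$
For a random variable, $\|\cdot\|_p$ denotes the $L^p$ norm.

## 3 Stochastic Gradient Descent and Averaging in RKHS

We study the method of Nitanda and Suzuki (2019), started from $g_1=0$. Given independent samples $(X_t,Y_t)\sim\rho$,
$$g_{t+1}=\beta_tg_t-\eta_t\,\partial l(g_t(X_t),Y_t)\,k_{X_t},\qquad \eta_t=\frac{2}{\lambda(\gamma+t)},\qquad \beta_t=1-\eta_t\lambda .$$
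The offset $\gamma$ always satisfies $\eta_1\le\min\{1/L,1/(2\lambda)\}$, where $L$ is the Lipschitz constant of $\phi'$. In particular $\gamma\ge3$ and $\beta_t\ge1/2$.

The output is $\hat g=\sum_{n=1}^{T+1}\alpha_ng_n$. For the last iterate, $\alpha_{T+1}=1$ and the other weights vanish. For the averaged iterate,
$$\alpha_n=\frac{2(\gamma+n-1)}{(2\gamma+T)(T+1)}.$$
We write $\mathcal E=\mathbb E\mathcal R(\hat g)-\mathcal R^*$.

## 4 Analyses

Fix $0<m<H$ and $B>0$.

**Assumption 1.**

**(A1)** $\phi$ is convex, $|\phi'|\le M$, and $\phi'$ is $L$-Lipschitz. On an open interval containing $[-H,H]$, $\phi$ is real analytic and $\phi'<0<\phi''$.

**(A2)** $k(x,x)\le1$. There is $g_*\in\mathcal H$ with $\|g_*\|\le B$ such that, almost surely,
$$m\le|g_*(X)|\le H,\qquad \rho(1|X)=\mu(g_*(X)),\qquad\text{where }\ \mu(v)=\frac{\psi(-v)}{\psi(v)+\psi(-v)}.$$

The function $\mu$ is the inverse of the link function of $\phi$. It is increasing and $\mu(0)=1/2$. Thus (A2) says that the minimizer $g_*$ of the surrogate risk lies in $\mathcal H$ and that the strong low-noise condition holds. Let $\mathcal P$ be the class of problems $(k,\rho)$ satisfying (A2).

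We call $\lambda$ *admissible* for a problem if $\|g_\lambda-g_*\|\le m/2$. This is the meaning of "sufficiently small $\lambda$" in the proofs of Nitanda and Suzuki (2019).

The *type* of $\phi$ is defined as in the table, by its behavior on $[-H,H]$. We put $q=1$ for type I and $q=2$ for type II.

- The logistic loss has $W=\phi''$, so it is of type I.
- The exponential loss $2e^{-v/2}$ has $W=1$, so it is of type II. Throughout, we continue it linearly below $-2H$ so that (A1) holds.
- For $H<1$, the Huberized squared loss and the quadratically smoothed hinge loss are of type III, when they are quadratic on $[-1,1]$. Our upper bounds also cover the plain squared loss (Appendix B.3).

The positive constants $c,C$, and those implicit in $\asymp$, depend only on $\phi,m,H,B$ and may change from line to line.

### 4.1 Main Results

One quantity decides whether the exponential phase has begun. With $\ell=\log(2+T/\gamma)$, define
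$$\Psi=\begin{cases}T\eta_T^3&\text{type I},\\ T\eta_T^5\,\ell&\text{type II, last iterate},\\ T\eta_T^5\,\ell^3&\text{type II, averaged iterate},\\ 0&\text{type III}.\end{cases}$$

**Theorem 1 (Exponential convergence for small $\Psi$).** Suppose (A1) and (A2) hold. If $\lambda\le1$, $\eta_1\le c/\log(e/\lambda)$, $T\ge C\gamma$ and $\Psi\le c$, then
$$\mathcal E\le\rho_{\mathcal X}\big(|g_\lambda-g_*|>m/2\big)+2\exp(-c\lambda T).$$
The first term is at most $C\lambda$, and it vanishes if $\lambda$ is admissible.

All lower bounds assume $B\ge B_0$, where $B_0$ depends only on $\phi,m,H$.

**Theorem 2 (Failure for large $\Psi$).** Let $\phi$ satisfy (A1) and be of type I or II. There is a kernel $k(x,x')=\kappa(1+x^\top x')$ on a rectangle in $\mathbb R^2$ with the following property. For all $\lambda,\gamma,T$ with $\Psi\ge C$, there is $\rho$ such that $(k,\rho)\in\mathcal P$, $\rho(1|x)$ is constant, $\lambda$ is admissible, and
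$$\mathcal E\ \ge\ c\,\frac{\sqrt\Psi}{T\eta_T}\ \ge\ c\lambda .$$

**Corollary 1 (Onset).** Let $\lambda\le c$ and $C\lambda^{-1}\log(1/\lambda)\le\gamma\le\lambda^{-6/5}$. Let $T_*$ be the onset in the table for types I and II, and let $T_*=\gamma$ for type III.

1. If $T\ge CT_*$, then $\mathcal E\le2e^{-c\lambda T}$ on every problem in $\mathcal P$ for which $\lambda$ is admissible.
2. For types I and II, if $\gamma\le T\le cT_*$, then $\mathcal E\ge c\lambda$ on some such problem.

Averaging therefore leaves the order of the onset unchanged for type I. It delays the onset by a factor of order $\sqrt{\log(1/\lambda)}$ for type II.

**Corollary 2 (Optimal tuning).** For either output and $T\ge C$,
$$\inf_{\lambda,\gamma}\ \sup_{\mathcal P}\ \mathcal E\asymp T^{-2q/(2q+1)}\qquad\text{for types I and II}.$$
For type III, the left side lies between $c/T$ and $C\log T/T$.

The class $\mathcal P$ depends on the loss only through its link. Losses with a common link can thus be compared on exactly the same problems.

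**Corollary 3 (The best loss for the logistic model).** Consider the losses satisfying (A1) with $\mu(v)=1/(1+e^{-v})$ on $[-H,H]$. The rate in Corollary 2 is $T^{-4/5}$ if $\phi'$ is proportional to $e^{-v/2}$ on $[-H,H]$. It is $T^{-2/3}$ for all the others.

*Proof.* Put $\bar\psi(v)=\psi(v)+\psi(-v)$. Then $\psi=(1-\mu)\bar\psi$, and differentiating $\mu$ gives $W=\bar\psi^2\mu'$. So $W$ is constant if and only if $\psi\propto(1-\mu)/\sqrt{\mu'}$. For the logit link this function is $e^{-v/2}$. ∎

### 4.2 Proof Idea

Let
$$F_x(u)=\mathbb E[\partial l(g_*(x)+u,Y)\mid X=x].$$
With $v=g_*(x)$, direct differentiation gives
$$F_x(0)=0,\qquad F_x'(0)=W(v)/\bar\psi(v),\qquad F_x''(0)=W'(v)/\bar\psi(v).\tag{1}$$

Heuristically, a prediction fluctuates by about $\sqrt\eta$ at step size $\eta$. Passing this fluctuation through $F_x$ creates a systematic gradient error. The error has order $\eta$ for type I. For type II the quadratic term vanishes by (1), and the error has order $\eta^2$. An error of size $\eta^q$ can move the iterate by $\eta^q/\sqrt\lambda$ along a direction of curvature $\lambda$. Up to logarithms, this displacement is $\sqrt\Psi$.

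**Auxiliary results for main theorems.** Both theorems use a perturbed form of the non-expansiveness of gradient steps (compare Hardt et al., 2016). An error in the argument of the loss costs much less than a general error.

**Proposition 1.** Let each $D_t:\mathbb R\to\mathbb R$ be nondecreasing and $L$-Lipschitz, and let $k_t\in\mathcal H$ satisfy $\eta_t\|k_t\|^2\le1/(2L)$. Suppose $f_1=f_1'$ and
$$f_{t+1}=\beta_tf_t-\eta_tD_t(\langle f_t,k_t\rangle)k_t,\qquad f'_{t+1}=\beta_tf'_t-\eta_tD_t(\langle f'_t,k_t\rangle+e_t)k_t+\eta_tv_t .$$
Then, with $\pi_{nt}=\prod_{s=t+1}^{n-1}\beta_s$,
$$\|f_n-f_n'\|\le\Big(2L\sum_{t<n}\pi_{nt}^2\eta_te_t^2\Big)^{1/2}+\sum_{t<n}\pi_{nt}\eta_t\|v_t\|.$$

For Theorem 1 we treat inputs and labels separately. Write $F_t=F_{X_t}$ and $k_t=k_{X_t}$. Define a run without label noise by
$$g_1^\circ=0,\qquad g^\circ_{t+1}=\beta_tg^\circ_t-\eta_tF_t(d_t)k_t,\qquad d_t=(g_t^\circ-g_*)(X_t),$$
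and put $\hat g^\circ=\sum_n\alpha_ng_n^\circ$.

**Proposition 2.** Under the hypotheses of Theorem 1, $\mathbb P(\|\hat g^\circ-g_\lambda\|\ge m/4)\le e^{-c/\eta_T}$.

**Proposition 3.** Under the same hypotheses, for every $x$,
$$\mathbb P\big(|\hat g(x)-\hat g^\circ(x)|\ge m/4\ \big|\ X_1,\dots,X_T\big)\le e^{-c/\eta_T}.$$

For Theorem 2 we put most inputs on a slightly bent segment. The systematic error accumulates in the direction normal to the segment and changes the sign of the prediction at a rare point off the segment. All proofs are in the Appendix.

**Comparison with other analyses.** The bias of SGD for non-quadratic losses is well known (Bach and Moulines, 2013). Dieuleveut et al. (2020) expand it in the step size, with a leading term governed by the third derivative of the risk. Their expansion concerns a fixed strongly convex problem in finite dimension, whereas we need estimates uniform in curvature and dimension.

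For the squared loss, the deviation bound of Pillaud-Vivien et al. (2018) involves $\operatorname{tr}\Sigma(\Sigma+\lambda)^{-2}$, where $\Sigma$ is the covariance operator. This trace can be of order $\lambda^{-2}$. The logistic lower bounds of Hazan et al. (2014) arise from predictors of large norm, while our $B$ is fixed. The separation of a loss from its link is developed by Reid and Williamson (2010).

We borrow three methods: expansion around a linear recursion (Aguech et al., 2000), concentration by conditioning and coupling (Marton, 1986), and Poisson-equation correctors (Benveniste et al., 1990).

## 5 Conclusion

The loss function determines when SGD enters its exponential phase, and only three behaviors occur under (A1). For logistic models, the best loss in this worst-case sense is the exponential loss.

Our constants depend on $B$ and on the curvature of $\phi$ on $[-H,H]$. Theorem 1 needs an offset larger, by a logarithmic factor, than the smallest one allowed by Nitanda and Suzuki (2019). The hard distributions depend on $\lambda,\gamma,T$. The exact onset for a fixed Gaussian kernel remains open.

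## References

- Aguech, R., Moulines, E., and Priouret, P. (2000). On a perturbation approach for the analysis of stochastic tracking algorithms. *SIAM J. Control Optim.*
- Audibert, J.-Y. and Tsybakov, A. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.*
- Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NIPS.*
- Bartlett, P., Jordan, M., and McAuliffe, J. (2006). Convexity, classification, and risk bounds. *JASA.*
- Benveniste, A., Métivier, M., and Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations.* Springer.
- Dieuleveut, A., Durmus, A., and Bach, F. (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*
- Friedman, J., Hastie, T., and Tibshirani, R. (2000). Additive logistic regression: a statistical view of boosting. *Ann. Statist.*
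- Hardt, M., Recht, B., and Singer, Y. (2016). Train faster, generalize better: stability of stochastic gradient descent. *ICML.*
- Hazan, E., Koren, T., and Levy, K. (2014). Logistic regression: tight bounds for stochastic and online optimization. *COLT.*
- Koltchinskii, V. and Beznosova, O. (2005). Exponential convergence rates in classification. *COLT.*
- Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory.*
- Nitanda, A. and Suzuki, T. (2019). Stochastic gradient descent with exponential convergence rates of expected classification errors. *AISTATS.*
- O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.
- Pillaud-Vivien, L., Rudi, A., and Bach, F. (2018). Exponential convergence of testing error for stochastic gradient methods. *COLT.*
- Reid, M. and Williamson, R. (2010). Composite binary losses. *JMLR.*
- Yashima, S., Nitanda, A., and Suzuki, T. (2021). Exponential convergence rates of classification errors on learning with SGD and random features. *AISTATS.*
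- Zhang, T. (2004). Statistical behavior and consistency of classification methods based on convex risk minimization. *Ann. Statist.*

# Appendix

## A Proof of Proposition 1 and Step-Size Estimates

Suppose $r\in\mathcal H$ and $\Delta,e\in\mathbb R$ satisfy $\Delta(\langle r,k_t\rangle-e)\ge\Delta^2/L$. Expanding the square, and using $1/2\le\beta_t\le1$ and $\eta_t\|k_t\|^2\le1/(2L)$, gives
$$\|\beta_tr-\eta_t\Delta k_t\|^2\le\beta_t^2\|r\|^2-\frac{\eta_t}{2L}\Delta^2+2\eta_t|\Delta e|.\tag{2}$$

*Proof of Proposition 1.* Let $r_t=f_t-f_t'$, and let $\Delta$ be the difference of the two values of $D_t$. Since $D_t$ is monotone and Lipschitz, (2) applies with $e=e_t$. Maximizing its right side over $\Delta$ yields
$$\|r_{t+1}\|\le(\beta_t^2\|r_t\|^2+2L\eta_te_t^2)^{1/2}+\eta_t\|v_t\|.$$
The claim follows by induction, because $\sqrt{(a+b)^2+s}\le\sqrt{a^2+s}+b$ for $a,b,s\ge0$. ∎

For $0\le t<n\le T+1$ we have $\pi_{nt}=\frac{(\gamma+t-1)(\gamma+t)}{(\gamma+n-2)(\gamma+n-1)}$. The sequence $t\eta_t$ is increasing, and the averaging weights satisfy $\alpha_n\asymp\eta_T/(T\eta_n)$. Hence, for both outputs,
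$$\pi_{nt}\asymp\frac{\eta_n^2}{\eta_t^2},\quad \pi_{nt}\eta_t\le C\eta_n,\quad \sum_{t<n}\pi_{nt}\eta_t\le CT\eta_T\le\frac C\lambda,\quad \beta_t\le\frac{\eta_t}{\eta_{t-1}},\quad \sum_n\alpha_n\eta_n\le C\eta_T.\tag{3}$$

Put $s_n=\sum_{1\le t<n}\eta_t$, so that $s_{T+1}\asymp T\eta_T\ell$. For types I and II define
$$b_n=\Big(\sum_{t<n}\pi_{nt}^2\eta_t^{2q+1}\Big)^{1/2},\qquad j_n=\sum_{t<n}\pi_{nt}\eta_t^{q+1},\qquad S=\begin{cases}T\eta_T&q=1,\\ s_{T+1}&q=2.\end{cases}$$

**Lemma A.** We have
$$\sum_n\alpha_nb_n\le C\sqrt\Psi,\qquad \sum_n\alpha_nj_n\asymp\sqrt{S\Psi},\qquad \sum_{t<n}\pi_{nt}^2\eta_tj_t^2\le CSj_n^2.$$

*Proof.* Let $q=1$. By (3), $b_n\le C\eta_n\sqrt S$ and $j_n\asymp(n-1)\eta_n^2$. The $\alpha$-average of the latter is of order $T\eta_T^2$. This gives the first two claims. The third follows from $\pi_{nt}j_t\le C(t-1)\eta_n^2$ and $t\eta_t\le S$.

Let $q=2$. Then $b_n\asymp\eta_n^2\sqrt{s_n}$ and $j_n\asymp\eta_n^2s_n$. For the last iterate, $\Psi\asymp\eta_T^4S$. For the averaged iterate, $\Psi\asymp\eta_T^2S^3/T^2$ and
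$$\sum_n\alpha_n\eta_n^2s_n^r\asymp\frac{\eta_T}T\sum_n\eta_ns_n^r\asymp\frac{\eta_T}TS^{r+1}\qquad(r=\tfrac12,1).$$
This gives the first two claims. The third follows from $\pi_{nt}j_t\le2j_n$. ∎

## B Proof of Theorem 1

Each $F_x$ is nondecreasing and $L$-Lipschitz. On a fixed neighborhood of $0$, uniformly in $x$, it satisfies $F_x'\ge c$ and has bounded derivatives up to order five. In particular $uF_x(u)\ge c\min\{u^2,|u|\}$.

Put $d=g_\lambda-g_*$. The optimality condition is $\mathbb E[F_X(d(X))k_X]+\lambda g_\lambda=0$, so
$$\mathbb E[F_X(d(X))d(X)]+\lambda\|d\|^2=-\lambda\langle g_*,d\rangle.\tag{4}$$
It follows that $\|d\|\le\|g_*\|\le B$ and $\mathbb E\,d(X)^2\le C\lambda$.

Next put $u_t=g_t^\circ-g_*$, so that $u_{t+1}=(\beta_tu_t-\eta_tF_t(d_t)k_t)-\eta_t\lambda g_*$. Apply (2) with $e=0$, together with $\|a+b\|^2\le\|a\|^2/\beta_t+\|b\|^2/(1-\beta_t)$:
$$\|u_{t+1}\|^2\le\beta_t\|u_t\|^2-\frac{\eta_t}{2L}F_t(d_t)^2+\eta_t\lambda B^2 .$$
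Thus $\|u_t\|\le B$, which implies $|F_t(d_t)|\ge c|d_t|$. Unrolling the recursion gives, along every input sequence,
$$|d_t|\le B,\qquad \sum_{t<n}\pi_{nt}\eta_td_t^2\le C.\tag{5}$$

We use the chain rule for relative entropy in the following form. Condition a product measure on an event of probability $e^{-K}>0$, and call the result $\mathbb Q$. Let $K_t$ be the relative entropy of the $\mathbb Q$-law of coordinate $t$, given the earlier coordinates, with respect to its original law. Then $\sum_t\mathbb E_{\mathbb Q}K_t=K$.

### B.1 Proof of Proposition 2

Put $\delta_t=g_t^\circ-g_\lambda$ and $\zeta_t=F_t(d(X_t))k_t+\lambda g_\lambda$. Then $\|\delta_t\|\le2B$, $\|\zeta_t\|\le C$, $\mathbb E\zeta_t=0$ and $\mathbb E\|\zeta_t\|^2\le C\lambda$.

With $\Delta=F_t(d_t)-F_t(d(X_t))$ we have $\delta_{t+1}=\beta_t\delta_t-\eta_t\Delta k_t-\eta_t\zeta_t$. By (2),
$$\|\delta_{t+1}\|^2\le\beta_t^2\|\delta_t\|^2-2\eta_t\beta_t\langle\delta_t,\zeta_t\rangle+2\eta_t^2\|\zeta_t\|^2.$$

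Condition the inputs on the event in the proposition. Let $f$ be the density of the conditional law of $X_t$ with respect to $\rho_{\mathcal X}$. Then $\int(\sqrt f-1)^2d\rho_{\mathcal X}\le K_t$. Since $f-1=2(\sqrt f-1)+(\sqrt f-1)^2$ and $f\le2+2(\sqrt f-1)^2$,
$$\|\mathbb E_{\mathbb Q}[\zeta_t\mid\text{past}]\|\le C(\sqrt{\lambda K_t}+K_t),\qquad \mathbb E_{\mathbb Q}[\|\zeta_t\|^2\mid\text{past}]\le C(\lambda+K_t).$$
Young's inequality and $\beta_t^2+\beta_t\eta_t\lambda=\beta_t$ now give
$$\mathbb E_{\mathbb Q}\|\delta_{t+1}\|^2\le\beta_t\mathbb E_{\mathbb Q}\|\delta_t\|^2+C\eta_t\mathbb E_{\mathbb Q}K_t+C\lambda\eta_t^2.$$
By (3), $\mathbb E_{\mathbb Q}\|\delta_n\|^2\le C(\eta_n^2/\eta_1^2+\eta_nK+\eta_1)$. Therefore
$$m/4\le\mathbb E_{\mathbb Q}\|\hat g^\circ-g_\lambda\|\le C\big(\eta_T/\eta_1+\sqrt{\eta_1}+\sqrt{\eta_TK}\big).$$
The first two terms on the right are small by hypothesis, so $K\ge c/\eta_T$. ∎

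### B.2 A linear recursion

Fix the inputs and put $a_t=F_t'(0)\in[c,L]$. For scalars $f_t$, consider
$$\xi_1=0,\qquad \xi_{t+1}=\beta_t\xi_t-\eta_t\big(a_t\xi_t(X_t)+f_t\big)k_t.\tag{6}$$
Then $\xi_n(x)=\sum_{t<n}A_{nt}(x)f_t$, with coefficients that depend only on the inputs. Let $A$ be the strictly lower triangular $T\times T$ matrix with entries $A_{nt}=A_{nt}(X_n)$.

**Lemma B.** For $i=0,1,2,3$,
$$|A_{nt}(x)|\le C\eta_n,\qquad \sum_{t<n}A_{nt}(x)^2\eta_t^i\le C\eta_n^{i+1},\qquad \|A\|_{\rm op}\le C,\qquad \sum_{n>t}\frac{A_{nt}^2}{\eta_n}\le C.$$

*Proof.* Set $r_{n-1}=k_x$ and $r_{t-1}=\beta_tr_t-\eta_ta_t\langle r_t,k_t\rangle k_t$. Then $A_{nt}(x)=-\eta_t\langle r_t,k_t\rangle$. By (2),
$$\|r_{t-1}\|^2\le\beta_t^2\|r_t\|^2-c\eta_t\langle r_t,k_t\rangle^2.$$
Hence $\|r_t\|\le\pi_{nt}$, which gives the first bound. Dividing by $\pi_{n,t-1}^2$ and summing gives $\sum_tA_{nt}(x)^2/(\eta_t\pi_{nt}^2)\le C$. By (3), this is the second bound for $i=3$. The smaller values of $i$ follow from $\eta_t\ge\eta_n$.

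Applying (2) to (6) with $e=-f_t/a_t$ gives
$$\|\xi_{t+1}\|^2\le\beta_t^2\|\xi_t\|^2-c\eta_t\xi_t(X_t)^2+C\eta_tf_t^2.$$
Divide by $\eta_t$ and sum, using $\beta_t\le\eta_t/\eta_{t-1}$. This gives the third bound.

For the fourth, take $f$ to be the unit impulse at time $t$, so that $\|\xi_{t+1}\|\le\eta_t$. Divide the same inequality at each time $n>t$ by $\eta_n^2$ and sum. ∎

### B.3 Proof of Proposition 3

**Step 1: coupling.** Keep the inputs fixed, and condition the labels on the event in the proposition. Let $\mu_t=\rho(1|X_t)\in[c,1-c]$, and write $\mathbb Q(Y_t=1\mid\text{past})=\mu_t+\theta_t$. By Pinsker's inequality, $\kappa_t=\mathbb E_{\mathbb Q}\theta_t^2$ satisfies $\sum_t\kappa_t\le K$.

Realize $\mathbb Q$ with independent uniform variables $V_t\in[0,1]$, setting $Y_t=1$ exactly when $V_t\le\mu_t+\theta_t$. All expectations below refer to this space. Define
$$\varepsilon_t=\mathbf 1\{Y_t=1\}-\mu_t-\theta_t,\qquad \chi_t=\mathbf 1\{V_t\le\mu_t\}-\mu_t .$$
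Both are bounded martingale differences, and the $\chi_t$ are independent. Moreover $\mathbb E(\varepsilon_t-\chi_t)^4\le\mathbb E|\theta_t|\le\sqrt{\kappa_t}$.

Let $N_t(u)=\partial l(g_*(X_t)+u,1)-\partial l(g_*(X_t)+u,-1)$. Then
$$\partial l(g_*(X_t)+u,Y_t)=F_t(u)+(\varepsilon_t+\theta_t)N_t(u).$$
The function $N_t$ is bounded and Lipschitz. This is the only use of $|\phi'|\le M$ in Theorem 1. For the plain squared loss $N_t$ is constant, so that loss is covered too.

**Step 2: the fluctuation.** Put $\Gamma_{nt}=A_{nt}N_t(d_t)$ and $Z=\Gamma\chi$. Define
$$\omega_t=\tfrac16F_t'''(0)\,(Z_t^3-\mathbb EZ_t^3)\ \text{ for type II},\qquad \omega_t=0\ \text{ otherwise}.$$
Let $\xi_t$ solve (6) with
$$f_t=\varepsilon_tN_t(d_t+U_t)+\omega_t,\qquad U_t=\xi_t(X_t).$$

We first bound $\Omega_n(x)=\sum_tA_{nt}(x)\omega_t$. Write it as $\sum_tw_t(Z_t^3-\mathbb EZ_t^3)$, where $|w_t|\le C|A_{nt}(x)|$. Resampling $\chi_i$ changes it by at most
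$$3\Big|\sum_tw_t\Gamma_{ti}Z_t^2\Big|+3\Big|\sum_tw_t\Gamma_{ti}^2Z_t\Big|+\Big|\sum_tw_t\Gamma_{ti}^3\Big|.$$
We sum the squares of these changes over $i$. For the first term, use $\|\Gamma\|_{\rm op}\le C$. For the other two, use $\sum_j\Gamma_{tj}^2\le C\eta_t$ and the inequality
$$\sum_i\Big(\sum_t\Gamma_{ti}y_{ti}\Big)^2\le\sum_{i,j}\Big(\sum_t\Gamma_{ti}y_{tj}\Big)^2\le\|\Gamma\|_{\rm op}^2\sum_{t,j}y_{tj}^2,$$
valid for any array $y$. The Efron–Stein inequality and Lemma B then give
$$\mathbb E\,\Omega_n(x)^2\le C\sum_tw_t^2\,\mathbb E\big(Z_t^4+\eta_tZ_t^2+\eta_t^2\big)\le C\sum_tw_t^2\eta_t^2\le C\eta_n^3 .$$

A polynomial $P$ of degree at most three in independent two-valued variables, whose atoms all have mass at least $c$, satisfies $\|P\|_p\le Cp^{3/2}\|P\|_2$ for $p\ge2$ (O'Donnell, 2014, Theorem 10.21). So $\|\Omega_n(x)\|_p\le C(p\eta_n)^{3/2}$. Applying Azuma's inequality to the martingale parts, we obtain
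$$\|\xi_n(x)\|_p,\ \|Z_n\|_p\le C\sqrt{p\eta_n}\qquad(2\le p\le1/\eta_n).\tag{7}$$

**Step 3: the residual.** The process $\tilde g_t=g_t^\circ+\xi_t$ satisfies
$$\tilde g_{t+1}=\beta_t\tilde g_t-\eta_t\big[\partial l(\tilde g_t(X_t),Y_t)-R_t\big]k_t,$$
where
$$R_t=\big[F_t(d_t+U_t)-F_t(d_t)-F_t(U_t)\big]+\big[F_t(U_t)-a_tU_t-\omega_t\big]+\theta_tN_t(d_t+U_t).$$

The first bracket is at most $C|d_tU_t|$ in absolute value. This follows from smoothness when $d_t$ and $U_t$ are both small, and from the Lipschitz property otherwise. The second bracket is bounded as follows:

- by $CU_t^2$ for type I;
- by $C\big(U_t^4+|U_t^3-Z_t^3|+|\mathbb EZ_t^3|\big)$ for type II, because $F_t''(0)=0$ by (1);
- by $C|U_t|\mathbf 1\{|U_t|>c\}$ for type III.

Consider type II. Independence and Lemma B give $|\mathbb EZ_n^3|\le C\sum_t|A_{nt}|^3\le C\eta_n^2$. Also
$$U_n-Z_n=\sum_tA_{nt}\big[\varepsilon_tN_t(d_t+U_t)-\chi_tN_t(d_t)\big]+\Omega_n(X_n).$$
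The inequalities of Burkholder and Minkowski give
$$\|U_n-Z_n\|_4^2\le C\sum_tA_{nt}^2(\eta_t+\kappa_t^{1/4})+C\eta_n^3 .$$
Now use Hölder's inequality, (7), Lemma B, and $\eta_n^2\kappa_t^{1/4}\le\eta_n^3+\kappa_t/\eta_n$:
$$\mathbb E(U_n^3-Z_n^3)^2\le C\eta_n^2\|U_n-Z_n\|_4^2\le C\eta_n^4+C\sum_tA_{nt}^2\kappa_t/\eta_n .$$

Put $\tilde\kappa_n=\kappa_n+\sum_tA_{nt}^2\kappa_t/\eta_n$. By the last bound of Lemma B, $\sum_n\tilde\kappa_n\le CK$. We have shown that
$$\mathbb ER_t^2\le C\big(\eta_t^{2q}+\eta_1d_t^2+\tilde\kappa_t\big).\tag{8}$$
For type III, (7) gives the same bound with $e^{-c/\eta_1}$ in place of $\eta_t^{2q}$.

**Step 4: comparison.** Call $t$ *good* if $|d_t|,|U_t|,|Z_t|,|\theta_t|$ are all at most a small constant $\epsilon$. At a good time, $R_t$ is small and $\tilde g_t(X_t)$ lies well inside the region where $\phi''\ge c$. Hence
$$\partial l(\tilde g_t(X_t),Y_t)-R_t=\partial l(\tilde g_t(X_t)+e_t,Y_t)\quad\text{for some }|e_t|\le C|R_t|,$$
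and we take $v_t=0$. At the other times we take $e_t=0$ and $v_t=R_tk_t$.

We have $|R_t|\le C(1+|U_t|+|Z_t|^3)$. Split the times that are not good into three cases:

- $|d_t|>\epsilon$, whose indicator is at most $Cd_t^2$;
- $\max\{|U_t|,|Z_t|\}>\epsilon$, which has probability at most $Ce^{-c/\eta_1}$ by (7);
- the remaining case, in which $|\theta_t|>\epsilon$ and $|R_t|\le C$.

Together with (8), this gives
$$\mathbb E\|v_t\|\le C\big[d_t^2(\sqrt{\eta_1}+\sqrt{\tilde\kappa_t})+e^{-c/\eta_1}+\kappa_t\big].$$

Apply Proposition 1 to $g_t$ and $\tilde g_t$. By (3), (5), (8) and the Cauchy–Schwarz inequality,
$$\mathbb E\|g_n-\tilde g_n\|\le C\big(b_n+\sqrt{\eta_1}+e^{-c/\eta_1}/\lambda+\sqrt{\eta_nK}+\eta_nK\big),$$
where $b_n=0$ for type III. Add $\mathbb E|\xi_n(x)|\le C\sqrt{\eta_1}$ and average over $n$. Lemma A gives
$$m/4\le\mathbb E|\hat g(x)-\hat g^\circ(x)|\le C\big(\sqrt\Psi+\sqrt{\eta_1}+e^{-c/\eta_1}/\lambda+\sqrt{\eta_TK}+\eta_TK\big).$$
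The first three terms on the right are small by hypothesis, so $K\ge c/\eta_T$. ∎

*Proof of Theorem 1.* If $|g_\lambda(x)-g_*(x)|\le m/2$, a wrong sign at $x$ requires $|\hat g(x)-g_\lambda(x)|\ge m/2$. By Propositions 2 and 3, this has probability at most $2e^{-c/\eta_T}\le2e^{-c\lambda T/2}$. Integrate over $x$. The remaining inputs have mass at most $C\lambda$ by (4), and there are none if $\lambda$ is admissible. ∎

## C Proof of Theorem 2

Let $\mathcal X=[-\sqrt3,\sqrt3]\times[-1,1]$ and $k_0(x,x')=1+x^\top x'$. Running the method with $(\kappa k_0,\lambda,\gamma)$ produces the same functions as running it with $(k_0,\lambda/\kappa,\gamma)$. This change multiplies the step sizes by $\kappa$, and changes $\Psi$ and norms by fixed factors.

We may therefore work with $k_0$ and assume that $\eta_1$ is below a constant of our choice. Constants in this appendix depend only on $\phi,m,H$, so the same holds for the required $\kappa\le1/5$. We take $B_0=\sqrt5H/\sqrt\kappa$.

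### C.1 The distribution and a reference run

Let $V$ be uniform on $[-\sqrt3,\sqrt3]$ and put $\iota=(1,V)$, so that $\mathbb E\iota\iota^\top=I$. Lemma D will choose a level $h\in[m,H]$ and a polynomial $z$ with $|z(V)|\le1$ and $\mathbb E[z(V)\iota]=0$.

For $\tau\in[0,1]$ and $p\le1/2$, let
$$X=(V,\tau z(V))\ \text{ with probability }1-p,\qquad X=x_0=(0,1)\ \text{ with probability }p.$$
The label is independent of $X$ and equals $1$ with probability $\mu(h)$. Thus $g_*\equiv h$, and $F_x=F$ does not depend on $x$. We identify an affine function with its coefficient vector $(w,y)\in\mathbb R^2\times\mathbb R$.

Generate the sample by drawing $(V_t,Y_t)$ and then replacing the observation, with probability $p$, by one at $x_0$. Define a reference run, started at zero, by
$$G_t=\partial l(\langle w_t,\iota_t\rangle,Y_t),\qquad w_{t+1}=\beta_tw_t-\eta_tG_t\iota_t,\qquad y_{t+1}=\beta_ty_t-\eta_t\tau G_tz(V_t).$$
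Apply Proposition 1 with $e_t=-\tau z(V_t)y_t$ and $v_t=0$ at ordinary times. At replaced times take $e_t=0$, so that $\|v_t\|\le C$. This gives
$$\mathbb E\|g_n-(w_n,y_n)\|\le C\tau\Big(\sum_{t<n}\pi_{nt}^2\eta_t\,\mathbb Ey_t^2\Big)^{1/2}+CpT\eta_T.\tag{9}$$

Define $\nu_1=0$ and $\nu_{t+1}=\beta_t\nu_t-\eta_tF(\nu_t-h)$, and put $\delta_t=w_t-(\nu_t,0)$.

**Lemma C.** For every $\phi$ satisfying (A1),
$$0\le h-\nu_n\le he^{-cs_n}+C\lambda,\qquad \nu_n\ge c\min\{1,(n-1)\eta_n\},$$
$$\|\delta_n\|_{10}\le C\sqrt{\eta_n},\qquad \|\delta_n\|_2\le C\eta_n\sqrt n.$$

*Proof.* For $\nu\in[0,h]$ we have $c(h-\nu)\le-F(\nu-h)\le L(h-\nu)$. So $\nu_t$ stays in $[0,h]$ and
$$\nu_{t+1}\ge(1-\eta_t(\lambda+c))\nu_t+c\eta_th .$$
Hence $\nu_n\ge\frac{ch}{\lambda+c}(1-e^{-(\lambda+c)s_n})$. Both claims about $\nu_n$ follow, the second because $(n-1)\eta_n\le\min\{s_n,2/\lambda\}$.

Write $\delta_{t+1}=\beta_t\delta_t-\eta_t\Delta_t$. Then $|\Delta_t|\le C$, and the conditional mean of $\Delta_t$ is
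$$\mathbb E_\iota\big[\big(F(\nu_t-h+\langle\delta_t,\iota\rangle)-F(\nu_t-h)\big)\iota\big].$$
Since $F'\ge c$ near $[-h,0]$, the inner product of this mean with $\delta_t$ is at least $c\min\{|\delta_t|^2,|\delta_t|\}$. In particular $\mathbb E|\delta_{t+1}|^2\le\beta_t^2\mathbb E|\delta_t|^2+C\eta_t^2$, which gives the $L^2$ bound.

Let $\Phi(\delta)=(\cosh|\delta|-1)^5$. Its radial derivative is $5\coth(|\delta|/2)\Phi(\delta)$. Within distance $C\eta_t$ of $\delta$, its Hessian has norm at most $C(\Phi(\delta)+\Phi(\delta)^{4/5}+\eta_t^8)$. A Taylor expansion about $\beta_t\delta_t$ and Young's inequality give, for small $\eta_1$,
$$\mathbb E[\Phi(\delta_{t+1})\mid\text{past}]\le(1-c\eta_t)\Phi(\beta_t\delta_t)+C\eta_t^6 .$$
We have $\Phi(\beta_t\delta)\le\beta_t^{10}\Phi(\delta)$ and $\beta_t\le\eta_t/\eta_{t-1}$. Induction gives $\mathbb E\Phi(\delta_{t+1})\le C\eta_t^5$. Since $|\delta|^{10}\le32\,\Phi(\delta)$, the $L^{10}$ bound follows. ∎

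### C.2 The drift does not vanish

Put $D(u)=\partial l(h+u,Y)$ and
$$a=F'(0),\quad \sigma_2=\mathbb ED(0)^2,\quad \sigma_2'=2\,\mathbb E[D(0)D'(0)],\quad \sigma_3=\mathbb ED(0)^3,\quad v_0=\frac{\sigma_2}{2a}.$$
Define the polynomial
$$Q(V)=\begin{cases}\frac12F''(0)\,v_0\,(1+V^2)&\text{type I},\\[1mm] \dfrac{F'''(0)}{18a}(3v_0\sigma_2'-\sigma_3)(1+3V^2)+\dfrac{F''''(0)\,v_0^2}{8}(1+V^2)^2&\text{type II}.\end{cases}$$

**Lemma D.** For some $h\in[m,H]$, the polynomial $Q$ is not affine. Consequently there is $z$ as in Section C.1 with $\varrho=\mathbb E[z(V)Q(V)]>0$.

*Proof.* Given the first claim, take $z$ to be a small positive multiple of $Q$ minus its $L^2$ projection onto the affine functions.

For type I, analyticity gives $h\in[m,H]$ with $W'(h)\ne0$. Then $F''(0)\neq0$ by (1).

For type II, suppose that $Q$ is affine for every $h\in[m,H]$. Put $\psi_\pm(h)=\psi(\pm h)$, so that
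$$W=\psi_+\psi_-'-\psi_-\psi_+',\qquad F(u)=\frac{\psi_+(h)\psi_-(h+u)-\psi_-(h)\psi_+(h+u)}{\bar\psi(h)}.$$
Since $W$ is constant, $\psi_\pm''=\varkappa\psi_\pm$ for a common analytic function $\varkappa$. Therefore $F''(u)=\varkappa(h+u)F(u)$, which gives
$$F'''(0)=a\varkappa(h),\qquad F''''(0)=2a\varkappa'(h).$$

The quartic coefficient of $Q$ vanishes, so $\varkappa$ is constant on $[m,H]$, and hence on $[-H,H]$. This constant is nonzero because $\phi$ is not quadratic. The quadratic coefficient of $Q$ then forces $3v_0\sigma_2'=\sigma_3$. Direct computation gives
$$a=\frac W{\bar\psi},\qquad \sigma_2=\psi_+\psi_-,\qquad \sigma_2'=\frac{2\psi_+\psi_-(\psi_+'+\psi_-')}{\bar\psi},\qquad \sigma_3=\psi_+\psi_-(\psi_--\psi_+).$$
The condition $3v_0\sigma_2'=\sigma_3$ thus reads
$$3\psi_+\psi_-(\psi_+'+\psi_-')=W(\psi_--\psi_+).\tag{10}$$

As solutions of a constant-coefficient equation, $\psi_\pm$ extend to entire functions, and (10) holds on $\mathbb C$. By (10), a complex zero of $\psi_+$ would also be a zero of $\psi_-$. This is impossible because $W>0$.

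A zero-free solution of $\psi''=\varkappa\psi$ with $\varkappa\ne0$ is a single exponential. So $\psi_\pm=be^{\mp\theta h}$ with $b\theta\ne0$, and $W=2\theta b^2$. The left side of (10) is then $3\theta b^2(\psi_--\psi_+)$, a contradiction. ∎

**Lemma E.** With this choice of $h$ and $z$, if $\lambda\le\eta_T$ and $\tau^2T\eta_T\le1$, then
$$\|y_n+\varrho\tau j_n\|_2\le C\sqrt{\eta_1}\,\tau j_n+C\qquad(n\le T+1).$$

*Proof.* Put $u_t=w_t-(h,0)$ and $\varsigma_t=|u_t|+\sqrt{\eta_t}$. By Lemma C, $\|\varsigma_t\|_{10}\le C(\sqrt{\eta_t}+e^{-cs_t})$.

**Expansion of one step.** Give $u$ weight one and $\eta$ weight two. On polynomials in $(u,\eta)$, with $\partial_\iota=\iota\cdot\nabla_u$, define
$$\mathcal L_0=-a\,u\cdot\nabla_u+\frac{\eta\sigma_2}2\Delta_u,\qquad \mathcal L_1=\frac{\eta\sigma_2'}2\,\mathbb E[\langle u,\iota\rangle\partial_\iota^2]-\frac{\eta^2\sigma_3}6\,\mathbb E[\partial_\iota^3].$$
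The first operator preserves weight, and the second raises it by one.

Let $P$ be homogeneous of weight $i\in\{2,3,4\}$, and put $P_t=P(u_t,\eta_t)$. Up to an error $O(\lambda(1+\varsigma_t^4))$,
$$\frac{\mathbb E[P_{t+1}\mid\text{past}]-P_t}{\eta_t}=\begin{cases}\mathcal L_0P+O(\varsigma_t^{i+1})&\text{always},\\ \mathcal L_0P+\mathcal L_1P+O(\varsigma_t^{i+2})&\text{if }F''(0)=0.\end{cases}\tag{11}$$
To see this, note that $\lambda|w_t|\le2M$, so every step has length $O(\eta_t)$. The shift $-\eta_t\lambda w_t$ and the change $\eta_{t+1}-\eta_t=O(\lambda\eta_t^2)$ produce the error involving $\lambda$. The remaining conditional increment is exactly
$$\sum_{r=1}^4\frac{(-\eta_t)^r}{r!}\,\mathbb E\big[D(\langle u_t,\iota\rangle)^r\,\partial_\iota^rP\big].$$
Into this sum insert $\partial_\iota^rP=O(\varsigma_t^{i-r})$ and
$$F(s)=as+\tfrac12F''(0)s^2+O(|s|^3),\qquad \mathbb ED(s)^2=\sigma_2+\sigma_2's+O(s^2),\qquad \mathbb ED(s)^3=\sigma_3+O(|s|).$$
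These expansions hold for all real $s$ because $D$ is bounded. This proves (11).

**The corrector.** The operator $\mathcal L_0$ multiplies a monomial of degree $r$ in $u$ by $-ar$ and adds terms of lower degree in $u$. It also leaves $\mathcal N(0,v_0\eta I)$ invariant. Hence every homogeneous polynomial equals its mean under this Gaussian plus $\mathcal L_0P$, for some $P$ of the same weight.

The conditional mean of $G_tz(V_t)$ is $f(u_t)$, where $f(u)=\mathbb E[z(V)F(\langle u,\iota\rangle)]$. Its Taylor terms are
$$f_i(u)=\frac{F^{(i)}(0)}{i!}\,\mathbb E[z(V)\langle u,\iota\rangle^i],$$
and $f_1=0$ by the choice of $z$.

For type I, the Gaussian mean of $f_2$ is $\varrho\eta$. Choose $P$ with $f_2=\varrho\eta+\mathcal L_0P$.

For type II, $f_2=0$. Solve $f_3=\mathcal L_0P^{(3)}$. Then $P^{(3)}+f_3/(3a)$ is linear in $u$, so $-\mathcal L_1P^{(3)}=\mathcal L_1f_3/(3a)$. With $\iota'$ an independent copy of $\iota$, the Gaussian mean of $\mathcal L_1\langle u,\iota\rangle^3$ is
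$$\eta^2(3v_0\sigma_2'-\sigma_3)\,\mathbb E_{\iota'}\langle\iota,\iota'\rangle^3=\eta^2(3v_0\sigma_2'-\sigma_3)(1+3V^2).$$
The Gaussian mean of $\langle u,\iota\rangle^4$ is $3v_0^2\eta^2(1+V^2)^2$. We can therefore solve
$$f_4-\mathcal L_1P^{(3)}=\varrho\eta^2+\mathcal L_0P^{(4)},$$
and we put $P=P^{(3)}+P^{(4)}$.

**Summation.** In both cases (11) gives
$$\eta_tG_tz(V_t)=\varrho\eta_t^{q+1}+(P_{t+1}-P_t)+\eta_tM_t+\eta_tE_t .$$
Here the $M_t$ are martingale differences with $\|M_t\|_2\le C$, and $\|E_t\|_2\le C(\eta_t^{q+1/2}+e^{-cs_t}+\lambda)$.

Insert this into $y_n=-\tau\sum_{t<n}\pi_{nt}\eta_tG_tz(V_t)$. The first term contributes $-\varrho\tau j_n$. The other three are bounded in $L^2$ as follows.

- Since $\pi_{nt}$ increases to $1$ in $t$, summation by parts bounds the second by $2\tau\max_t\|P_t\|_2\le C$.
- By orthogonality and (3), the third is at most $C\tau\eta_n\sqrt n\le C$.
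- Since $\sum_t\eta_te^{-cs_t}\le C$, the fourth is at most $C\sqrt{\eta_1}\,\tau j_n+C$. ∎

### C.3 Completion of the proof

We have $\ell\eta_T\le C\eta_1$ and $\lambda T\eta_T\le2$. Hence
$$\Psi\le CT\eta_T^2\le C\eta_T/\lambda.$$
For large $\Psi$ it follows that $S\ge T\eta_T\ge1$, that $\lambda\le\eta_T$, and that $\lambda\le C/\Psi$.

For a small constant $\epsilon$, set
$$\tau=\frac{\epsilon}{\sqrt S},\qquad J=\tau\sum_n\alpha_nj_n,\qquad p=\frac{\epsilon J}{T\eta_T}.$$
Lemma A gives $J\asymp\epsilon\sqrt\Psi$. So $p\le C\epsilon^2/\sqrt\Psi\le1/2$.

Lemma E gives $\|y_t\|_2\le C(\tau j_t+1)$. By (9) and Lemma A,
$$\mathbb E\|g_n-(w_n,y_n)\|\le C\epsilon(\tau j_n+1+J).$$
Also $\mathbb E|w_n|\le C$ by Lemma C. Evaluating at $x_0$, averaging over $n$ and using Lemma E, we obtain
$$\mathbb E|\hat g(x_0)+\varrho J|\le C(\epsilon+\sqrt{\eta_1})J+C .$$

Choose first $\epsilon$ and $\kappa$ small, and then the threshold on $\Psi$ large. The right side becomes at most $\varrho J/2$. By Markov's inequality, $\hat g(x_0)<0$ with probability at least $1/2$. Therefore
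$$\mathcal E\ge\frac{(2\mu(h)-1)\,p}{2}\ge c\,\frac{\sqrt\Psi}{T\eta_T}.$$

It remains to check admissibility. Write $d=g_\lambda-g_*=(u,y)$. By (4), $\|d\|\le h$. Since $\mathbb E[z(V)\iota]=0$ and $p\le1/2$, we have $\mathbb E\,d(X)^2\ge|u|^2/2$. So (4) gives
$$\lambda\|d\|^2\le\lambda h|u|-c|u|^2\le C\lambda^2.$$
The norm of $d$ for the kernel $\kappa k_0$ is thus at most $C/\sqrt{\kappa\Psi}$. This is at most $m/2$ for large $\Psi$. ∎

## D Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The lower bound on $\gamma$ gives the condition on $\eta_1$ in Theorem 1. For $T\ge\gamma$, the quantity $\Psi$ is of order $\lambda^{-3}T^{-2}$, $\lambda^{-5}T^{-4}\ell$ or $\lambda^{-5}T^{-4}\ell^3$ in the three nonzero cases. Each of these decreases in $T$ at least as fast as $1/T$.

Since $\gamma\le\lambda^{-6/5}$, we have $\ell\asymp\log(1/\lambda)$ at $T=T_*$, so each expression is of order one there. Theorems 1 and 2 give the claims. For type III, Theorem 1 applies as soon as $T\ge C\gamma$. ∎

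*Proof of Corollary 2.* For the upper bounds, take $\gamma=T/C_1$ with $C_1$ large. Take $\lambda=C_2T^{-2q/(2q+1)}$ for types I and II, and $\lambda=C_2\log T/T$ for type III. For large $C_2$ and $T$, Theorem 1 applies and gives $\mathcal E\le C\lambda$.

For the lower bounds, we first show that for every type and all $\lambda,\gamma$,
$$\sup_{\mathcal P}\mathcal E\ge c\min\{1,1/(T\eta_T)\}.\tag{12}$$
Use the construction of Appendix C with $\tau=0$, but with $g_*(x)=h(1-2x^{(2)})$, where $x^{(2)}$ is the second coordinate. Only the label distribution at $x_0$ changes, and now $g_*(x_0)=-h$. Both (9) and Lemma C remain valid.

Put $\Theta=\min\{1,T\eta_T\}$, $p=\epsilon\Theta/(T\eta_T)$ and $\hat\nu=\sum_n\alpha_n\nu_n$. Lemma C gives $\hat\nu\ge c\Theta$. Together with (9), it also gives
$$\mathbb E|\hat g(x_0)-\hat\nu|\le C\min\{\sqrt{\eta_T},\eta_T\sqrt T\}+C\epsilon\Theta\le C(\sqrt{\eta_1}+T^{-1/2}+\epsilon)\Theta\le\hat\nu/2 .$$
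So $\hat g(x_0)>0$ with probability at least $1/2$, which proves (12). Since $\eta_T\le1/L$, this gives the lower bound for type III.

For types I and II, fix a large constant $C_3$. If $\eta_T\le C_3T^{-1/(2q+1)}$, the claim follows from (12). Otherwise $\Psi\ge cT\eta_T^{2q+1}$ exceeds the threshold of Theorem 2, and
$$\sup_{\mathcal P}\mathcal E\ge c\,\eta_T^{\,q-1/2}T^{-1/2}\ge c\,T^{-2q/(2q+1)}.\qquad∎$$
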